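\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[{\sf HDG-P0} without an inf-sup condition]{Mesh-uniform convergence of the augmented Lagrangian {\sf HDG-P0} solver on arbitrary bounded domains, and Heywood's density problem in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the augmented Lagrangian Uzawa iteration for the lowest-order hybridizable discontinuous Galerkin scheme {\sf HDG-P0} of Fu and Kuang. The problem is the generalized Stokes system with constant coefficients and no-slip conditions on an open set $\Omega\subset\R^d$, $d\in\{2,3\}$, exhausted from inside by shape-regular meshes. For a fixed continuous, compactly supported load, we prove that the velocity iterates converge uniformly in the mesh on every bounded open set. No inf-sup condition or boundary regularity is assumed, and no rate is claimed.

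Mesh-uniform convergence for all such loads turns out to be equivalent to the density of divergence-free test fields among all divergence-free fields in $H_0^1(\Omega)^d$, a question that goes back to Heywood (1976). We prove this density for every open set of finite measure in two and three dimensions. For an arbitrary open set, we identify the finite-energy solutions of the homogeneous Stokes problem with a quotient of a space of scalar Darcy potentials. The quotient is trivial if $|\Omega\cap B_R|=O(R^{2d/(d+1)})$, and this exponent is sharp when there is no reaction term. The Darcy permeability is obtained by iterating the static condensation formula of {\sf HDG-P0} over dyadic scales.
\end{abstract}
\maketitle

\section{Introduction}
Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} use static condensation to reduce a flow problem to unknowns on the mesh facets. For their lowest-order scheme {\sf HDG-P0}, Fu and Kuang \cite{FK} showed that the condensed generalized Stokes system is a Crouzeix--Raviart (CR) system with a modified reaction coefficient. They solve it by an augmented Lagrangian Uzawa iteration with a multigrid inner solver. Their computations take a single step, with the same small penalty parameter $\epsilon$ on every mesh. This is justified by the error reduction factor $\epsilon/(\epsilon+\mu_0)$ of \cite{LWXZ}, where $\mu_0$ is the smallest nonzero eigenvalue of the pressure Schur complement.

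The lower bound for $\mu_0$ comes from the inf-sup condition on the domain. That condition holds on John domains but fails already at an outward cusp \cite{ADM,JKK}, and its constant degenerates in slender and porous geometries \cite{SKKM,XXZGX}. We ask whether $\epsilon$ and the number of steps can still be chosen independently of the mesh when no inf-sup condition is available. This leads to a classical question about two spaces of no-slip velocities:
\[
V=\text{closure of the divergence-free test fields},\qquad
\widehat V=\text{divergence-free limits of test fields}.
\]
Letting $\epsilon\to0$ before refining the mesh gives the Stokes solution in $V$. The opposite order gives the solution in $\widehat V$. Heywood \cite{Hey} pointed out that the identity $V=\widehat V$ needs proof, that it amounts to uniqueness for the Stokes problem, and that it fails for two half-spaces joined by an aperture.

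Two main approaches to this identity appear in the literature. The first works directly with the velocity, by dilation or by a cutoff followed by a correction of the divergence. It covers bounded Lipschitz domains and many unbounded domains with regular outlets \cite{Hey,LS,SP,Tem}; see \cite[Chapter III]{Galdi} for an account and \cite{WY} for continuous boundaries. The second is planar and approximates the stream function. It reaches much rougher sets, under conditions on the components of the complement \cite{Sve,DW}. To our knowledge, the case of a general bounded open set has remained open in both dimensions.

Our approach comes from preconditioning. The Cahouet--Chabard preconditioner \cite{CC,MSW} splits the pressure into an $L^2$ part and a part of finite Darcy energy. Such splittings have been proved for slender domains \cite{SKKM} and for periodic pillar arrays \cite{XXZGX}. The closest result is that of Xin, Xie and Gong \cite{XXG}, who take the squared distance to the boundary as the permeability and obtain a two-sided estimate when the boundary Hardy inequality holds. Distance weights appear earlier in \cite{DMRT,JKK}. The Hardy inequality fails on general open sets, so we need a different permeability. We also need to allow unbounded sets and pressures that are only locally square integrable.

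In this paper we take $d\in\{2,3\}$, constant viscosity $\mu>0$, constant reaction coefficient $\beta\ge0$, and no-slip conditions on the whole boundary. We prove the following.
\begin{enumerate}
\item For every open set, $\widehat V/V$ is isomorphic to the space of Darcy potentials of finite energy, modulo the closure of the square integrable ones (Theorem \ref{thm:darcy}).
\item We have $V=\widehat V$ whenever
\[
\int^\infty\Bigl(\frac{R}{|\Omega\cap B_R|}\Bigr)^{\frac{d+1}{d-1}}\,dR=\infty,
\]
and in particular on every open set of finite measure (Theorem \ref{thm:volume}). For $\beta=0$ this test is exact on the classical domains with two power-law outlets.
\item Fix a continuous, compactly supported load and shape-regular meshes exhausting $\Omega$ from inside. Under a local embedding condition that holds on every bounded set, the Uzawa velocity error, maximized over the meshes, tends exactly to the distance between the solutions in $V$ and $\widehat V$ (Theorem \ref{thm:uzawa}). On bounded open sets it therefore tends to zero.
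\end{enumerate}
The main step is an intergrid transfer operator on auxiliary Cartesian grids. As in Sch\"oberl's multigrid method \cite{Sch}, a local correction restores the divergence after prolongation. Here the correction also steers the flow around obstacles that the coarse grid does not resolve, and the operator is stable over any number of levels. It is used only in the proofs, and its constants are not meant for computation.

Section \ref{sec:not} fixes notation and recalls four standard facts. Section \ref{sec:darcy} compares the Stokes and Darcy problems and proves the density results. Section \ref{sec:hdg} treats the {\sf HDG-P0} scheme, and Section \ref{sec:conc} concludes. One technical lemma is proved in the Appendix.

\section{Notations and Preliminaries}\label{sec:not}
Throughout, $d\in\{2,3\}$ and $\Omega\subset\R^d$ is a nonempty open set. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and extend velocities by zero. A \emph{test field} is an element of $C_c^\infty(\Omega)^d$. We set $\Vol(R):=|\Omega\cap B_R|$, where $B_R$ is the ball of radius $R$ about the origin. Dyadic cubes $Q$ are closed, $\ell(Q)$ is the side length, and $3Q$ is the concentric triple. The Hardy--Littlewood maximal operator is denoted by $\mathcal M$.

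We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, and in Section \ref{sec:hdg} also on shape regularity. The symbol $\lesssim_\Lambda$ allows dependence on a parameter $\Lambda$, and $\simeq$ denotes a two-sided bound. We use the following facts.

\begin{itemize}
\item[(F1)] If $S$ is a cube or a shape-regular simplex and $q\in L^2(S)$ has mean zero, there is $w\in H_0^1(S)^d$ with $\dv w=q$ and $\|\nabla w\|+(\operatorname{diam}S)^{-1}\|w\|\lesssim\|q\|$ \cite[Section III.3]{Galdi}.
\item[(F2)] A field in $L^2_{\rm loc}(\Omega)^d$ that is orthogonal to all divergence-free test fields is the gradient of a function in $H^1_{\rm loc}(\Omega)$ \cite[Section III.1]{Galdi}.
\item[(F3)] Let $\sigma$ be a function with sum zero on the nodes of a finite graph. Suppose that, for every node set $A$, $|\sum_A\sigma|$ is at most $w$ times the number of edges leaving $A$. Then there is a flow with net outflow $\sigma$ and modulus at most $w$ on every edge \cite{Gale}.
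\item[(F4)] If a subset $A$ of a lattice box with $l^d$ nodes has density in $[2^{-d-1},1/2]$, then at least $2^{-d-2}l^{d-1}$ edges of the box leave $A$.
\end{itemize}
For (F4), join each node of $A$ to each node of its complement by adjusting the coordinates in turn. There are at least $2^{-d-2}l^{2d}$ such paths, and an edge lies on at most $l^{d+1}$ of them.

\section{A Darcy description of the generalized Stokes equations}\label{sec:darcy}
\subsection{The model problem}
For constants $\mu>0$ and $\beta\ge0$, consider
\begin{equation}\label{stokes}
\beta u-\mu\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Let $a(u,v):=\mu(\nabla u,\nabla v)+\beta(u,v)$, and let $\X$ be the completion of the test fields in the norm $\|v\|_a:=a(v,v)^{1/2}$. If $|\Omega|<\infty$ or $\beta>0$, then $\X=H_0^1(\Omega)^d$. Define
\[
V:=\overline{\{v\in C_c^\infty(\Omega)^d:\dv v=0\}}^{\,\X},\qquad
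\widehat V:=\{v\in\X:\dv v=0\}.
\]
The $a$-orthogonal complement $\widehat V\ominus V$ consists of the velocities in $\X$ that solve \eqref{stokes} with $f=0$ and some distribution $p$. By mollification, a divergence-free $H^1$ field with compact support in $\Omega$ belongs to $V$.

These spaces depend only on $\beta/\mu$, so we take $\mu=1$ for the rest of this section.

\subsection{Iterated static condensation}
In {\sf HDG-P0}, eliminating the element unknowns replaces $\beta$ by $\beta/(1+h_K^2\beta/(d+1))$, where $h_K$ is the local mesh size \cite[Theorem 4.2]{FK}. In dimensionless form this is the map $\Phi(s):=s/(1+s)$. We apply it on every scale, treating the complement of $\Omega$ as a region of infinite reaction.

Let $h$ be a power of two. For dyadic cubes with $\ell(Q)\ge h$, set
\begin{equation}\label{theta}
\theta_Q^h:=
\begin{cases}
1,&\ell(Q)=h,\ Q\not\subset\Omega,\\
\Phi(\beta h^2),&\ell(Q)=h,\ Q\subset\Omega,\\
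\Phi\bigl(2^{2-d}\sum_{Q'}\theta^h_{Q'}\bigr),&\ell(Q)>h,
\end{cases}
\end{equation}
where $Q'$ runs over the $2^d$ children of $Q$.

\begin{lemma}\label{lem:theta}
The numbers \eqref{theta} have the following properties.
\begin{itemize}
\item[(a)] If $\ell(Q)>h$ and $Q'$ is a child of $Q$, then $\theta^h_{Q'}/3\le\theta_Q^h\le4/5$.
\item[(b)] If $Q\subset\Omega$, then $\theta_Q^h\le\beta\ell(Q)^2$.
\item[(c)] $\theta_Q^h\ge|Q\setminus\Omega|/(2|Q|)$ and $\theta_Q^h\ge\beta\ell(Q)^2/(1+2\beta\ell(Q)^2)$.
\item[(d)] As $h\downarrow0$, $\theta_Q^h$ decreases to a limit $\theta_Q$.
\end{itemize}
\end{lemma}
\begin{proof}
The argument of $\Phi$ in the last line of \eqref{theta} lies between $\theta^h_{Q'}/2$ and $4$, which gives (a). Parts (b) and (c) follow by induction from
\[
\Phi(s)\le s,\qquad \Phi(2s)\ge\frac s2\quad(0\le s\le1),\qquad \Phi\Bigl(\frac{s}{1+s/2}\Bigr)\ge\frac{s}{1+2s}.
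\]
If $\ell(Q)=h$, then $\theta_Q^{h/2}\le\theta_Q^h$, because $4\Phi(\beta h^2/4)\le\beta h^2$ and $\Phi\le1$. Since $\Phi$ is increasing, (d) follows.
\end{proof}

A large integer $\kappa$, depending only on $d$, will be fixed after Lemma \ref{lem:stab}. Put
\begin{equation}\label{const}
\Lambda:=2^\kappa,\qquad\tau:=\Lambda^{-4},\qquad\delta:=6^{-d}3^{-2\kappa-4}\tau,
\end{equation}
and define
\begin{equation}\label{rho}
\rho(x):=\inf\{\ell(Q):\ x\in3Q,\ \theta_Q\ge\delta\},\qquad\inf\emptyset:=\infty .
\end{equation}
The permeability is $\rho^2$. Define $\rho_h$ in the same way from $\theta^h_Q$ and the cubes with $\ell(Q)\ge h$.

Let $S\subset\Omega$ be compact. By Lemma \ref{lem:theta}(b), $\rho$ and $\rho_h$ have a positive lower bound on $S$ that is independent of $h$. Only finitely many cubes with sides in a given compact range of $(0,\infty)$ satisfy $x\in3Q$. Hence (d) shows that, for small $h$,
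\begin{equation}\label{rhoh}
\rho_h\uparrow\rho\quad\text{on }S\quad\text{as }h\downarrow0 .
\end{equation}

For fixed $h$, let $\nu_0$ be the measure with density $\theta_Q^h/h^2$ on each cube of side $h$. For $j\ge1$, let $\nu_j:=(1-\theta_Q^h)\nu_{j-1}$ on each cube of side $2^jh$. Since $(1-\Phi(s))s=\Phi(s)$, induction gives
\begin{equation}\label{nu}
\nu_j(Q)=\theta_Q^h\,\ell(Q)^{d-2}\qquad\text{if }\ell(Q)=2^jh .
\end{equation}

\begin{remark}[On the choice of permeability]
The recursion \eqref{theta} is the series-parallel law on a tree. Its connection with capacity is classical \cite{PP}, and $\rho$ is a local analogue of the capacitary radius of Maz'ya and Shubin \cite{MS}. We use neither result. Unlike the distance to the boundary, $\rho$ ignores obstacles that the flow does not feel, such as the center of a punctured disc.
\end{remark}

\subsection{A Hardy inequality}
The first half of the comparison bounds the Darcy energy of a velocity by its Stokes energy.

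\begin{lemma}\label{lem:hardy}
Every test field $v$ satisfies $\|v/\rho\|\lesssim\delta^{-1}\|v\|_a$.
\end{lemma}
\begin{proof}
Take $h$ so small that $\rho\ge2h$ on $\supp v$ and $\operatorname{dist}(\supp v,\R^d\setminus\Omega)>4h$. Let $\ell_j:=2^jh$, and let $v_j$ be the convolution of $v$ with a nonnegative even mollifier of radius $\ell_j$. The Fourier transform of the unscaled mollifier is $1+O(|\xi|^2)$ and decays rapidly. The scaled embedding $H^2(Q)\subset L^\infty(Q)$ and Plancherel's theorem therefore give
\begin{equation}\label{square}
\sum_{j\ge1}\ \sum_{\ell(Q)=\ell_j}\ell_j^{d-2}\max_Q|v_{j-1}-v_j|^2\lesssim\|\nabla v\|^2 .
\end{equation}

Let $\ell(Q)=\ell_j$ with $j\ge1$, and write $\theta=\theta_Q^h$. By \eqref{nu} and Lemma \ref{lem:theta}(a), $\theta\ell_j^{d-2}\le\nu_{j-1}(Q)\le5\theta\ell_j^{d-2}$. For $\theta>0$ we have $|v_{j-1}|^2\ge(1-\theta/2)|v_j|^2-(2/\theta)|v_{j-1}-v_j|^2$. Hence
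\[
\int_Q|v_{j-1}|^2d\nu_{j-1}-\int_Q|v_j|^2d\nu_j
\ge\ell_j^{d-2}\Bigl(\tfrac12\theta^2\min_Q|v_j|^2-10\max_Q|v_{j-1}-v_j|^2\Bigr),
\]
and this is trivially true for $\theta=0$. Summing, and using \eqref{square} and $\int|v_0|^2d\nu_0\le\beta\|v\|^2$, we obtain
\begin{equation}\label{wolff}
\sum_{j\ge1}\ \sum_{\ell(Q)=\ell_j}(\theta_Q^h)^2\,\ell_j^{d-2}\min_Q|v_j|^2\lesssim\|v\|_a^2 .
\end{equation}

To each $x\in\supp v$ with $\rho(x)=\ell_j<\infty$, assign a cube $Q$ that attains the infimum in \eqref{rho}. Then $\theta_Q^h\ge\delta$, and the pointwise Poincar\'e inequality gives
\[
|v(x)|/\rho(x)\lesssim\ell_j^{-1}\min_Q|v_j|+\mathcal M(|\nabla v|)(x).
\]
The points assigned to $Q$ lie in $3Q$. We square, integrate, and apply \eqref{wolff} and the $L^2$ bound for $\mathcal M$.
\end{proof}

\subsection{Lattice flows}
The other half of the comparison turns a Darcy flow into a no-slip velocity with the same divergence. We build that velocity from coarse to fine scales. Fix $h$. Until the end of Section \ref{sec:multi}, distances are measured in the maximum norm.

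Level $k\ge0$ has spacing $t_k:=\Lambda^kh$, nodes $x\in t_k\Z^d$, and oriented edges $e=[x,x+t_k\ee_i]$. A \emph{flow} $y$ is a finitely supported function on the edges. We write $Dy(x)$ for its net outflow at $x$, and $|y|^2:=\sum_ey_e^2$.

We identify flows with spline fields, as in \cite{BSV}. Let $\psi(s):=(1-|s|)_+$, and let $b$ be the quadratic B-spline with $b'(s)=\psi(s)-\psi(s-1)$. For $e=[x,x+t_k\ee_i]$, put $\ee_e:=\ee_i$ and
\[
\psi_x(z):=\prod_{j}\psi\Bigl(\frac{z_j-x_j}{t_k}\Bigr),\qquad
\phi_e(z):=b\Bigl(\frac{z_i-x_i}{t_k}\Bigr)\prod_{j\ne i}\psi\Bigl(\frac{z_j-x_j}{t_k}\Bigr),\qquad
[y]:=\sum_ey_e\phi_e\ee_e .
\]
The functions $\phi_e$ of one direction form a locally linearly independent partition of unity. Moreover,
\begin{equation}\label{spline}
\dv[y]=t_k^{-1}\sum_xDy(x)\psi_x,\qquad\|[y]\|^2\simeq t_k^d|y|^2 .
\end{equation}

Let $\vartheta_x$ be the sum of $\theta_Q^h$ over the $6^d$ dyadic cubes of side $t_k$ in $x+[-3t_k,3t_k]^d$. A node is \emph{closed} if $\vartheta_x>\tau$, and an edge is \emph{closed} if it has a closed endpoint. All other nodes and edges are \emph{open}. For an edge $e$ starting at $x$, define
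\[
\vartheta_e:=\vartheta_x,\qquad
\alpha_e:=\min\{1,\Lambda^{1/2}\vartheta_e/\tau\},\qquad
\omega_e:=\alpha_e\vartheta_et_k^{d-2},\qquad
m_e:=\int\phi_e\,d\nu_{\kappa k}.
\]
Here $m_e$ is the drag on the edge, $\alpha_e$ is the rate at which we shall damp the flow near it, and $\omega_e$ measures the drag saved by that damping. From \eqref{nu} and the definitions,
\begin{subequations}
\begin{align}
&m_e\le\vartheta_et_k^{d-2},\qquad\tau t_k^{d-2}\alpha_e^2\le\Lambda^{1/2}\omega_e&&\text{for every }e,\label{all}\\
&\vartheta_e\le\tau\alpha_e,\qquad m_e^2\le\tau t_k^{d-2}\omega_e&&\text{for open }e.\label{open}
\end{align}
\end{subequations}

Now consider two consecutive levels, with spacings $t=t_k$ and $H=t_{k+1}$. Capital letters denote coarse nodes and edges. For $E=[X,X']$ in direction $\ee_i$, let $B_E$ be the box of fine nodes in $X+[-2H,2H)^d$. Define the fine flow
\[
I_E([x,x+t\ee_i]):=\Lambda^{-1}\sum_{j=0}^{\Lambda-1}\psi_X(x-jt\ee_i),
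\]
with $I_E=0$ in the other directions. It is supported on edges of $B_E$, and
\begin{equation}\label{DI}
DI_E=\Lambda^{-1}(\psi_X-\psi_{X'}),\qquad I_E\ge0,\qquad\sum_EI_E(e)=1 .
\end{equation}
Its values on neighboring parallel edges differ by $O(\Lambda^{-1})$. The map $Iy:=\sum_Ey_EI_E$ is the natural prolongation, that is, $[Iy]=[y]$. Finally, set
\[
\widetilde\omega_E:=\sum_e\omega_eI_E(e)^2 .
\]

\begin{lemma}\label{lem:weights}
For every open coarse edge $E$,
\begin{subequations}
\begin{align}
\sum_em_eI_E(e)&\le\min\{2m_E,\ m_E+\Lambda^{-1}\omega_E\},\label{wa}\\
t^{d-2}\sum_{x\in B_E}\vartheta_x&\lesssim H^{d-2}\vartheta_E,\label{wb}\\
\widetilde\omega_E&\lesssim\sum_e\alpha_em_eI_E(e)^2+\Lambda^{-1}\omega_E .\label{wc}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:theta}(a), every dyadic cube in $X+[-3H,3H]^d$ with side between $t$ and $H$ has $\theta_Q^h\le3^\kappa\vartheta_E$. Since $\vartheta_E\le\tau$ and $2\kappa3^\kappa\tau\le\Lambda^{-1}$, on this region
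\[
\nu_{\kappa k}\le(1-3^\kappa\vartheta_E)^{-\kappa}\nu_{\kappa(k+1)}\le(1+\Lambda^{-1}\vartheta_E/\tau)\,\nu_{\kappa(k+1)} .
\]
Integrating $\phi_E=\sum_eI_E(e)\phi_e$ and using \eqref{all} and \eqref{open} gives \eqref{wa}. Integrating the constant $1$ and using \eqref{nu} gives \eqref{wb}.

For a fine edge $e$, choose a cube $Q$ in the sum defining $\vartheta_e$ with $\theta_Q^h\ge6^{-d}\vartheta_e$. By the partition of unity, some edge $e'$ parallel to $e$ has $Q\subset\supp\phi_{e'}$ and $m_{e'}\gtrsim\theta_Q^ht^{d-2}$. Also $\vartheta_{e'}\ge\theta_Q^h$, so $\omega_e\lesssim\alpha_{e'}m_{e'}$. The edges $e$ and $e'$ are $O(t)$ apart. Thus the map $e\mapsto e'$ has bounded multiplicity, and $I_E(e)^2\lesssim I_E(e')^2+\Lambda^{-2}$. It follows that
\[
\widetilde\omega_E\lesssim\sum_{e'}\alpha_{e'}m_{e'}I_E(e')^2+\Lambda^{-2}\sum_{e\subset B_E}\omega_e .
\]
By \eqref{wb}, $\alpha_e\lesssim\Lambda^{d-2}\alpha_E$ in $B_E$, and the last sum is $\lesssim\Lambda^{d-2}\omega_E$. Since $d\le3$, this proves \eqref{wc}.
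\end{proof}

\subsection{The intergrid transfer operator}
We modify $I$ so that it avoids the closed fine edges and lowers the drag. From now on $\Lambda$ is assumed large in terms of $d$.

Let $\eta:=2^{-d-4}/d$. Consider the boxes of fine nodes $x+[0,lt)^d$, where $l\le\Lambda$ is a power of two and $x\in lt\Z^d$. Such a box is \emph{crowded} if it contains at least $\eta l^{d-1}$ closed nodes. A node is \emph{bad} if it lies in a crowded box. In particular, closed nodes are bad.

Let $E=[X,X']$ be open, and let $N_E$ be the number of closed nodes in $B_E$. By \eqref{wb},
\begin{equation}\label{NE}
N_E\lesssim\Lambda^{d-2}\vartheta_E/\tau\le\Lambda^{d-2}.
\end{equation}
The maximal crowded boxes that meet $B_E$ are disjoint and lie in $B_E$, so their sides satisfy $\sum l^{d-1}\le N_E/\eta$. Consequently $B_E$ has at most $\Lambda N_E/\eta$ bad nodes, and they lie on at most $N_E/\eta$ of its lines parallel to $E$.

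For an endpoint $X$ of an open coarse edge, let $\widetilde\psi_X$ equal $0$ at the bad nodes and $c_X\psi_X$ at the other fine nodes. We choose $c_X$ so that $\sum_x\widetilde\psi_X(x)=\Lambda^d=\sum_x\psi_X(x)$. This function does not depend on the edge. The count of bad nodes gives
\begin{equation}\label{cX}
0\le c_X-1\lesssim\Lambda^{1-d}N_E,\qquad 0\le c_{X'}-1\lesssim\Lambda^{1-d}N_E .
\end{equation}

Define $\chi_E$ to be constant on each line of $B_E$ parallel to $E$. It equals $0$ if the line contains a bad node. Otherwise it equals $1-\max_e\alpha_eI_E(e)$, the maximum being over the edges of the line. Then
\begin{equation}\label{wE}
\sum_{\rm lines}(1-\chi_E)^2\lesssim\Lambda^{d-1}w_E^2,\qquad\text{where}\quad
w_E^2:=\Lambda^{1-d}\Bigl(N_E+\sum_e\alpha_e^2I_E(e)^2\Bigr).
\end{equation}
The damped flow $\chi_EI_E$ vanishes on closed edges. Because whole lines are damped, a small correction repairs its divergence.

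\begin{lemma}\label{lem:flow}
For every open coarse edge $E$ there is a flow $W_E$, supported on the open edges of $B_E$, such that
\[
D(\chi_EI_E+W_E)=\Lambda^{-1}(\widetilde\psi_X-\widetilde\psi_{X'}),\qquad\max_e|W_E(e)|\lesssim w_E .
\]
Moreover,
\begin{equation}\label{small}
\tau H^{d-2}w_E^2\lesssim\Lambda^{-1/2}(\omega_E+\widetilde\omega_E).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{DI}, we need $DW_E=\sigma$, where
\[
\sigma:=\Lambda^{-1}\bigl((\widetilde\psi_X-\chi_E\psi_X)-(\widetilde\psi_{X'}-\chi_E\psi_{X'})\bigr).
\]
This function vanishes at the bad nodes. Its sum is zero, since $\psi_{X'}$ is a translate of $\psi_X$ along the lines. Let $B$ be a box with $l^d$ nodes obtained by repeated bisection of $B_E$, so that $l\le4\Lambda$. By \eqref{cX}, \eqref{wE} and the Cauchy--Schwarz inequality,
\begin{equation}\label{morrey}
\sum_B|\sigma|\lesssim\Lambda^{-1}\bigl(l^{(d+1)/2}\Lambda^{(d-1)/2}w_E+l^d\Lambda^{1-d}N_E\bigr)\lesssim l^{d-1}w_E .
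\end{equation}
The last step uses $d\le3$ and $\Lambda^{1-d}N_E\lesssim1$.

We now verify the cut condition in (F3) for the graph of open edges of $B_E$. Let $A\subset B_E$. Passing to the complement, we may assume that $A$ has density at most $1/2$. The maximal bisection boxes in which $A$ has density above $1/2$ cover $A$. Among their parents, keep the maximal ones. These boxes $B$ are disjoint, they cover $A$, and $A$ has density in $[2^{-d-1},1/2]$ in each of them.

Suppose that $\sigma$ does not vanish identically on such a box $B$. Then $B$ has fewer than $\eta l^{d-1}$ closed nodes. For $l\le\Lambda$ this holds because $B$ contains a node that is not bad, and for $l>\Lambda$ it follows from \eqref{NE}. So $B$ has fewer than $2^{-d-3}l^{d-1}$ closed edges. By (F4), at least $2^{-d-3}l^{d-1}$ open edges of $B$ leave $A$. Summing \eqref{morrey} over these boxes bounds $|\sum_A\sigma|$ by $Cw_E$ times the number of open edges leaving $A$. Now (F3) provides $W_E$.

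To prove \eqref{small}, use \eqref{all} and \eqref{NE} to get
\[
\tau H^{d-2}w_E^2\le\Lambda^{-1}\tau t^{d-2}N_E+\Lambda^{-1/2}\widetilde\omega_E,\qquad
\tau t^{d-2}N_E\lesssim H^{d-2}\vartheta_E .
\]
If $N_E=0$, we are done. If $N_E\ge1$, then \eqref{NE} gives $\vartheta_E/\tau\gtrsim\Lambda^{-1}$. Hence $\alpha_E\gtrsim\Lambda^{-1/2}$ and $H^{d-2}\vartheta_E\lesssim\Lambda^{1/2}\omega_E$, which completes the proof.
\end{proof}

For a coarse flow $y$ that vanishes on closed edges, define
\[
Py:=\sum_Ey_E(\chi_EI_E+W_E).
\]
Then $Py$ vanishes on the closed fine edges, and
\begin{equation}\label{commute}
D(Py-Iy)=\Lambda^{-1}\sum_XDy(X)\,(\widetilde\psi_X-\psi_X).
\end{equation}
We measure flows on any level by
\[
\mathsf J(y):=\sum_em_ey_e^2,\qquad\mathsf R(y):=\sum_e\omega_ey_e^2,
\]
and coarse flows also by $\mathsf G(y):=\sum_E\widetilde\omega_Ey_E^2$. In the next lemma the coefficient of $\mathsf J(y)$ is exactly one, so the estimate can be iterated without loss.

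\begin{lemma}\label{lem:stab}
There are $c,C>0$, depending only on $d$, such that the following holds for all large $\Lambda$. If a coarse flow $y$ and a fine flow $z$ vanish on closed edges, then
\begin{subequations}
\begin{align}
\mathsf J(Py+z)+c\,\mathsf R(Py+z)+c\,\mathsf G(y)&\le\mathsf J(y)+C\Lambda^{-1/4}\mathsf R(y)+Ct^{d-2}|z|^2,\label{stab}\\
t^{d-2}|Py-Iy|^2&\lesssim_\Lambda\mathsf R(y)+\mathsf G(y).\label{incr}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Abbreviate $\mathsf R=\mathsf R(y)$ and $\mathsf G=\mathsf G(y)$. Write $Py=y'+y''$, with $y':=\sum_Ey_E\chi_EI_E$ and $y'':=\sum_Ey_EW_E$. By \eqref{DI}, Jensen's inequality and the definition of $\chi_E$,
\[
(y'_e)^2\le\sum_EI_E(e)\bigl(1-\alpha_eI_E(e)\bigr)y_E^2 .
\]
Together with \eqref{wa} and \eqref{wc}, this gives, for some $c_0=c_0(d)>0$,
\[
\mathsf J(y')\le\mathsf J(y)-c_0\mathsf G+C\Lambda^{-1}\mathsf R .
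\]
The boxes $B_E$ have bounded overlap, so $\mathsf R(y')\lesssim\mathsf G$. Since $m_e,\omega_e\le\vartheta_et^{d-2}$, the estimates \eqref{wb} and \eqref{small} give
\[
\mathsf J(y'')+\mathsf R(y'')\lesssim\sum_E\tau H^{d-2}w_E^2y_E^2\lesssim\Lambda^{-1/2}(\mathsf R+\mathsf G).
\]
For the cross term we use \eqref{wa}, \eqref{open} and \eqref{small}, in that order:
\begin{align*}
\sum_em_e|y'_e||y''_e|&\lesssim\sum_{B_E\cap B_{E'}\ne\emptyset}m_{E'}|y_{E'}|\,w_E|y_E|\\
&\lesssim\mathsf R^{1/2}\Bigl(\sum_E\tau H^{d-2}w_E^2y_E^2\Bigr)^{1/2}\lesssim\Lambda^{-1/4}(\mathsf R+\mathsf G).
\end{align*}
For $c$ small and $\Lambda$ large, these bounds combine to
\[
\mathsf J(Py)+4c\,\mathsf R(Py)+c\,\mathsf G\le\mathsf J(y)+C\Lambda^{-1/4}\mathsf R .
\]
On open edges, $m_e,\omega_e\le t^{d-2}$ and $m_e^2\le t^{d-2}\omega_e$. Young's inequality therefore gives
\[
\mathsf J(Py+z)\le\mathsf J(Py)+2c\,\mathsf R(Py)+Ct^{d-2}|z|^2,\qquad
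\mathsf R(Py+z)\le2\mathsf R(Py)+2t^{d-2}|z|^2 .
\]
This proves \eqref{stab}. Finally, $|Py-Iy|^2\lesssim\Lambda^d\sum_Ew_E^2y_E^2$ by \eqref{wE} and Lemma \ref{lem:flow}, so \eqref{incr} follows from \eqref{small}.
\end{proof}

We now fix $\kappa$ so that Lemmas \ref{lem:flow} and \ref{lem:stab} hold and $C\Lambda^{-1/4}\le c/2$ in \eqref{stab}. From here on, $\Lambda$, $\tau$ and $\delta$ depend only on $d$.

\subsection{The multilevel construction}\label{sec:multi}
We distribute the prescribed divergence over the levels with the following operators. Their construction is given in the Appendix.

\begin{lemma}\label{lem:ops}
Let $\Pi_k^0q:=t_k^{-d}\sum_x(q,\psi_x)\psi_x$, the sum being over the nodes of level $k$. There are linear maps $\Pi_k$ and $Z_k$, from compactly supported $L^2$ vector fields and scalar functions respectively, into the spline fields of level $k$, with the following properties.
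\begin{itemize}
\item[(a)] $\Pi_kg=[g_k]$, where $g_k(e)$ is a weighted mean of $g\cdot\ee_e$ over the points within $t_k$ of the starting node of $e$, with weight at most $t_k^{-d}$. Moreover, $\dv\Pi_kg=\Pi_k^0\dv g$.
\item[(b)] $\dv Z_kq=(\Pi_k^0-\Pi_{k+1}^0)q$ and $\sum_kt_k^{-2}\|Z_kq\|^2\lesssim\|q\|^2$.
\item[(c)] $Z_k\dv$ extends to $L^2$ with $\|Z_k\dv g\|\lesssim\|g\|$. The values of $\Pi_kg$, $\Pi_{k+1}g$ and $Z_k\dv g$ at a point depend only on $g$ within distance $2t_{k+1}$ of that point.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lift}
Let $\Omega\subset\R^d$ be open, $d\in\{2,3\}$ and $\beta\ge0$. For every test field $g$ and every $\varepsilon_0>0$, there is $v\in H^1(\R^d)^d$ with compact support in $\Omega$ such that
\[
\dv v=\dv g,\qquad\|v\|_a^2\lesssim\|\dv g\|^2+\|g/\rho\|^2+\varepsilon_0 .
\]
\end{theorem}
\begin{proof}
Put $q:=\dv g$. Using \eqref{rhoh}, choose $h$ so small that $\beta h^2\le1$, $\operatorname{dist}(\supp g,\R^d\setminus\Omega)>10h$, and $\|g/\rho_h\|^2\le\|g/\rho\|^2+\varepsilon_0$. Then choose $L\ge1$ with $t_L^{d-2}|g_L|^2\le\varepsilon_0$. This is possible because $|g_L|\lesssim t_L^{-d}\|g\|_{L^1}$.

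\emph{Step 1: the data on each level.} Let $U_k$ be the set of points within $10t_{k+1}$ of a closed node of level $k-1$, $k$ or $k+1$. Level $-1$ is understood to have no nodes. Each closed node has a cube of its own level with $\theta_Q^h\ge6^{-d}\tau$ within three lattice spacings. By Lemma \ref{lem:theta}(a) and \eqref{const}, the ancestor of this cube with side $16t_{k+1}$ has $\theta^h\ge\delta$. Thus $\rho_h\le16t_{k+1}$ on $U_k$, and summing a geometric series gives
\begin{equation}\label{data}
\sum_kt_k^{-2}\|1_{U_k}g\|^2\lesssim\|g/\rho_h\|^2 .
\end{equation}

Let $\zeta_k$ be the indicator of the edges of level $k$ that start within $3t_k$ of a closed node of level $k$ or $k-1$. For $k<L$, define flows $Y_k$ and $z_k$ of level $k$ by
\[
[Y_k]:=Z_kq+(\Pi_k-\Pi_{k+1}-Z_k\dv)(1_{U_k}g),\qquad
z_k:=I(\zeta_{k+1}g_{k+1})+Y_k-\zeta_kg_k .
\]
Also put $z_L:=(1-\zeta_L)g_L$. By Lemma \ref{lem:ops}, the second term of $[Y_k]$ is divergence-free, so
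\begin{equation}\label{divY}
\dv[Y_k]=(\Pi_k^0-\Pi_{k+1}^0)q .
\end{equation}

Let $e$ be a closed edge of level $k<L$. By Lemma \ref{lem:ops}(c), $[Y_k]=(\Pi_k-\Pi_{k+1})g$ on $\supp\phi_e$, and hence $Y_k(e)=(g_k-Ig_{k+1})(e)$. Furthermore $\zeta_k(e)=1$, and $\zeta_{k+1}(E)=1$ whenever $I_E(e)\ne0$. Therefore every $z_k$ vanishes on closed edges. By Lemma \ref{lem:ops}, \eqref{spline} and \eqref{data},
\[
\mathsf S:=\sum_{k=0}^Lt_k^{d-2}|z_k|^2+h^{d-2}|\zeta_0g_0|^2\lesssim\|q\|^2+\|g/\rho\|^2+\varepsilon_0 .
\]

\emph{Step 2: the divergence.} Set $y_L:=z_L$ and $y_k:=Py_{k+1}+z_k$ for $k=L-1,\dots,0$. These flows vanish on closed edges. We claim that
\begin{equation}\label{invariant}
\dv[y_k+\zeta_kg_k]=\Pi_k^0q .
\end{equation}
This holds for $k=L$. If it holds on level $k+1$, then $Dy_{k+1}=D((1-\zeta_{k+1})g_{k+1})$. Suppose that $\widetilde\psi_X\ne\psi_X$ for a node $X$ of level $k+1$. Then a closed node of level $k$ lies within $t_{k+1}$ of $X$. So $\zeta_{k+1}=1$ on all edges at $X$, and $Dy_{k+1}(X)=0$. By \eqref{commute}, $\dv[Py_{k+1}]=\dv[y_{k+1}]$. Together with \eqref{divY}, this gives \eqref{invariant} on level $k$.

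\emph{Step 3: the energy.} We have $\mathsf J(y_L)+\mathsf R(y_L)\le2t_L^{d-2}|z_L|^2$. Summing \eqref{stab} over the levels, and using the choice of $\Lambda$, we obtain
\begin{equation}\label{total}
\mathsf J(y_0)+\sum_{k=1}^L\bigl(\mathsf R(y_k)+\mathsf G(y_k)\bigr)\lesssim\mathsf S .
\end{equation}
Write $[y_0]=\sum_{k=0}^Lv_k$, where $v_L:=[z_L]$ and $v_k:=[Py_{k+1}-Iy_{k+1}+z_k]$ for $k<L$. By \eqref{incr} and \eqref{total}, $\sum_kt_k^{-2}\|v_k\|^2\lesssim\mathsf S$.

Each $v_k$ is continuous and piecewise polynomial on the cubes of level $k$. For $j\ge k$, integration by parts on the cubes of level $j$ and inverse estimates give the usual strengthened Cauchy--Schwarz inequality \cite{Xu}:
\[
|(\nabla v_j,\nabla v_k)|\lesssim(t_k/t_j)^{1/2}\,t_j^{-1}\|v_j\|\;t_k^{-1}\|v_k\| .
\]
Hence $\|\nabla[y_0]\|^2\lesssim\mathsf S$. Jensen's inequality gives $\int|[y_0]|^2d\nu_0\le\mathsf J(y_0)$. Since $\nu_0$ has density at most $h^{-2}$, the field $\bar v:=[y_0+\zeta_0g_0]$ satisfies
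\[
\dv\bar v=\Pi_0^0q,\qquad\|\nabla\bar v\|^2+\int|\bar v|^2d\nu_0\lesssim\mathsf S .
\]

\emph{Step 4: the finest scale.} For each cube $Q$ of side $h$, the function $1_Qq-\Pi_0^0(1_Qq)$ has mean zero and is supported in $3Q$. Let $w_Q\in H_0^1(3Q)^d$ be the field given by (F1) for this function, and set $v:=\bar v+\sum_Qw_Q$. Then $\dv v=q$, the support of $v$ is bounded, and $\|\nabla v\|^2+\int|v|^2d\nu_0\lesssim\mathsf S+\|q\|^2$.

Let $\Gamma$ be the union of the cubes of side $h$ that are not contained in $\Omega$. Its interior contains $\R^d\setminus\Omega$. If $\phi_e$ does not vanish on $\Gamma$, then $e$ is closed, so $y_0(e)=0$. For such $e$ also $g_0(e)=0$, by the choice of $h$. The fields $w_Q$ vanish on $\Gamma$ for the same reason. Thus $v$ has compact support in $\Omega$. Outside $\Gamma$, the density of $\nu_0$ is at least $\beta/2$. Hence $\beta\|v\|^2\le2\int|v|^2d\nu_0$, and the proof is complete.
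\end{proof}

\subsection{Density of divergence-free test fields}
With the convention $\infty\cdot0=0$, define the Darcy energy, the space of potentials, and a seminorm by
\begin{gather*}
\En(r):=\int_\Omega\rho^2|\nabla r|^2,\qquad\Da:=\{r\in H^1_{\rm loc}(\Omega):\En(r)<\infty\},\\
|r|_*:=\inf\{\En(r-s)^{1/2}:\ s\in\Da\cap L^2(\Omega)\}.
\end{gather*}
By Lemma \ref{lem:hardy}, for $r\in\Da$ the functional $\lambda_r(v):=\int_\Omega\nabla r\cdot v$ extends from the test fields to $\X$, with norm $\lesssim\En(r)^{1/2}$. It vanishes on $V$.

\begin{theorem}\label{thm:darcy}
Let $\Omega\subset\R^d$ be any open set, $d\in\{2,3\}$ and $\beta\ge0$. Every continuous linear functional on $\widehat V$ that vanishes on $V$ is the restriction of some $\lambda_r$ with $r\in\Da$. Moreover,
\[
\|\lambda_r\|_{\widehat V^*}\simeq|r|_*\qquad\text{for all }r\in\Da,
\]
with constants depending only on $d$. Hence $\widehat V\ominus V$ is isomorphic to $\Da/\{r:|r|_*=0\}$. In particular, $V=\widehat V$ if and only if $\Da\cap L^2(\Omega)$ is dense in $\Da$ for the seminorm $\En^{1/2}$.
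\end{theorem}
\begin{proof}
For $q\in L^2(\Omega)$, let $\nabla q\in\X^*$ be the functional $v\mapsto-(q,\dv v)$. We first show that every $\lambda\in\X^*$ that vanishes on $V$ can be written as
\begin{equation}\label{split}
\lambda=\nabla q+\lambda_r,\qquad\|q\|^2+\En(r)\lesssim\|\lambda\|_{\X^*}^2 .
\end{equation}
Given a test field $g$, take $v$ from Theorem \ref{thm:lift}. Then $v-g$ is divergence-free with compact support in $\Omega$, so $\lambda(g)=\lambda(v)$. Letting $\varepsilon_0\to0$ gives
\[
|\lambda(g)|\lesssim\|\lambda\|_{\X^*}\bigl(\|\dv g\|^2+\|g/\rho\|^2\bigr)^{1/2}.
\]
By the Hahn--Banach and Riesz theorems, $\lambda(g)=-(q,\dv g)+(w,g/\rho)$ with $\|q\|^2+\|w\|^2\lesssim\|\lambda\|_{\X^*}^2$. The field $w/\rho$ is locally square integrable and orthogonal to the divergence-free test fields. By (F2) it equals $\nabla r$, and $\En(r)\le\|w\|^2$. This proves \eqref{split}.

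Since $\nabla q$ vanishes on $\widehat V$, the first assertion follows by extending the given functional to $\X$ and applying \eqref{split}. If $s\in\Da\cap L^2(\Omega)$, then $\lambda_s=\nabla s$ vanishes on $\widehat V$. Hence $\|\lambda_r\|_{\widehat V^*}\lesssim|r|_*$.

For the converse, apply \eqref{split} to a norm-preserving extension of $\lambda_r|_{\widehat V}$. This gives $r'\in\Da$ with $\En(r')^{1/2}\lesssim\|\lambda_r\|_{\widehat V^*}$ such that $\lambda_{r-r'}$ vanishes on $\widehat V$. The annihilator of $\widehat V=\ker\dv$ is the closure of $\nabla L^2(\Omega)$. So there are $q_j\in L^2(\Omega)$ with $\lambda_{r-r'}-\nabla q_j\to0$ in $\X^*$. Applying \eqref{split} again,
\[
\lambda_{r-r'}-\nabla q_j=\nabla q_j'+\lambda_{r_j},\qquad q_j'\in L^2(\Omega),\quad\En(r_j)\to0 .
\]
After adding a locally constant function to $r_j$, we have $r-r'-r_j=q_j+q_j'\in\Da\cap L^2(\Omega)$. Therefore $|r|_*\le\En(r')^{1/2}$.
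\end{proof}

A scalar potential, unlike a divergence-free field, can be truncated. This gives the following criterion.

\begin{theorem}\label{thm:volume}
Let $\Omega\subset\R^d$ be open and $d\in\{2,3\}$. Then $V=\widehat V$ in each of the following cases:
\begin{itemize}
\item[(a)] $\beta\ge0$ and $|\Omega|<\infty$;
\item[(b)] $\beta\ge0$ and $\int^\infty(R/\Vol(R))^{(d+1)/(d-1)}\,dR=\infty$;
\item[(c)] $\beta>0$ and $\int^\infty R/\Vol(R)\,dR=\infty$.
\end{itemize}
In particular, on an open set of finite measure, every divergence-free field in $H_0^1(\Omega)^d$ is an $H^1$ limit of divergence-free test fields. For $d=2$ the same holds on every open set.
\end{theorem}
\begin{proof}
The truncations $\max(-j,\min(r,j))$ converge to $r\in\Da$ in energy. By Theorem \ref{thm:darcy}, it suffices to show that $|r|_*=0$ for bounded $r\in\Da$. In case (a) such an $r$ lies in $L^2(\Omega)$, and we are done.

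In the other cases we construct Lipschitz functions $0\le\xi_j\le1$ with bounded support, such that $\xi_j\to1$ pointwise and $\En(\xi_j)\to0$. Then $\xi_jr\in\Da\cap L^2(\Omega)$, and
\[
\En(r-\xi_jr)\le2\int_\Omega(1-\xi_j)^2\rho^2|\nabla r|^2+2\|r\|_\infty^2\,\En(\xi_j)\to0 .
\]
It is enough to find, for $R$ in some set of large powers of two, radial cutoffs $\xi^R$ that equal $1$ on $B_R$ and $0$ outside $B_{2R}$, with $\En(\xi^R)\lesssim e_R$ and $\sum_R1/e_R=\infty$. Indeed, their gradients have disjoint supports. A convex combination of finitely many of them, with weights proportional to $1/e_R$, has energy $\lesssim(\sum1/e_R)^{-1}$. We obtain $\xi_j$ by using sufficiently many radii $R\ge2^j$.

In case (c), Lemma \ref{lem:theta}(c) gives $\rho\le2\beta^{-1/2}$. The piecewise linear cutoff works with $e_R=\Vol(2R)/(\beta R^2)$.

In case (b), let $A:=\Vol(4R)/R$. By the weak type inequality on the line, there is an absolute constant $C_1$ such that
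\[
T:=\{s\in(R,2R):\ \mathcal M(1_{(0,4R)}\Vol')(s)\le C_1A\}
\]
has measure at least $R/2$. Let $\ell$ be the smallest power of two with $\ell^{d-1}\ge8C_1A$, and suppose that $2\ell\le R$. If $|x|\in T$ and $Q\ni x$ has side $\ell$, then
\[
|Q\cap\Omega|\le\Vol(|x|+2\ell)-\Vol(|x|-2\ell)\le4\ell C_1A\le|Q|/2 .
\]
By Lemma \ref{lem:theta}(c), $\theta_Q\ge1/4\ge\delta$, so $\rho(x)\le\ell$. The cutoff with radial derivative $-1_T/|T|$ therefore satisfies
\[
\En(\xi^R)\le4\ell^2A/R\lesssim e_R:=A^{(d+1)/(d-1)}/R .
\]
By (b) and the monotonicity of $\Vol$, the sum of $1/e_R$ over all large powers of two diverges. The radii with $2\ell>R$ have $e_R\gtrsim R^d$, so discarding them leaves a divergent sum.

Finally, for $d=2$ we have $\Vol(R)\le\pi R^2$, so (c) applies to every open set with $\beta=1$.
\end{proof}

\begin{remark}[On sharpness]\label{rk:sharp}
The following example is classical \cite{LS,SP}. Let $\varrho(s):=(1+s^2)^{\gamma/2}$ with $0<\gamma\le1$, and let $\Omega:=\{(x',s):|x'|<\varrho(s)\}$. For a smooth $\varphi$ with integral one and compact support in the unit ball of $\R^{d-1}$, the field
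\[
v:=\varrho^{1-d}\varphi(x'/\varrho)\,(\varrho'x'/\varrho,\ 1)
\]
is divergence-free and has unit flux. Its energy is bounded by a multiple of $\int(\varrho^{-d-1}+\beta\varrho^{1-d})\,ds$. When this integral is finite, a cutoff in $s$ shows that $v\in\widehat V$. All elements of $V$ have zero flux. Hence $V\ne\widehat V$ if $\beta=0$ and $\gamma>1/(d+1)$, or if $\beta>0$ and $\gamma>1/(d-1)$.

Since $\Vol(R)$ grows like $R^{1+\gamma(d-1)}$, these are exactly the cases not covered by Theorem \ref{thm:volume}. In particular, for $\beta=0$ the exponent in the sufficient condition $\Vol(R)=O(R^{2d/(d+1)})$ cannot be increased.
\end{remark}

\section{{\sf HDG-P0} on an arbitrary open set}\label{sec:hdg}
We return to general $\mu>0$ and fix a load $f\in C_c(\R^d)^d$. We assume that for every ball $B$ there is a constant $C_B$ with
\begin{equation}\label{embed}
\|v\|_{L^2(B)}\le C_B\|v\|_a\qquad\text{for all test fields }v .
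\end{equation}
This holds if $\beta>0$, if $d=3$, or if the complement of $\Omega$ has positive measure. Let $u\in V$ and $\widehat u\in\widehat V$ be the solutions of
\[
a(u,v)=(f,v)\quad\forall v\in V,\qquad a(\widehat u,v)=(f,v)\quad\forall v\in\widehat V .
\]

\subsection{The condensed scheme}
Let $\mathcal T_n$, $n\ge1$, be finite, conforming, uniformly shape-regular simplicial meshes with maximal diameter $h_n\to0$. Let $\Omega_n$ be the interior of the union of the elements. We assume that $\Omega_n\subset\Omega$, and that each compact subset of $\Omega$ lies in $\Omega_n$ for all large $n$. The meshes need not be nested or quasi-uniform.

Let $\X_n$ be the vector CR space with zero values at the barycenters of boundary facets. We write $\nabla_n$ and $\dv_n$ for elementwise derivatives. Let $Q_K^1$ be the quadrature rule on $K$ with weight $|K|/(d+1)$ at each facet barycenter. At the barycenter of a facet $F$ of $K$, put $\gamma_h:=\mu/(\mu+h_K^2\beta/(d+1))$ with $h_K:=|K|/|F|$. Define
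\[
a_n(v,w):=\mu(\nabla_nv,\nabla_nw)+\sum_KQ_K^1(\gamma_h\beta\,v\cdot w),\qquad
f_n(v):=\sum_KQ_K^1(\gamma_hf\cdot v),
\]
and $\|v\|_n:=a_n(v,v)^{1/2}$. By \cite[Theorem 4.2]{FK}, whose proof is elementwise, the facet velocities of {\sf HDG-P0} are the barycentric values of the solution $u_n\in\X_n$ of
\begin{equation}\label{scheme}
\dv_nu_n=0,\qquad a_n(u_n,v)=f_n(v)\quad\text{for all }v\in\X_n\text{ with }\dv_nv=0 .
\end{equation}

To compare different meshes, let $\iota v:=(\mu^{1/2}\nabla v,\beta^{1/2}v)\in L^2(\R^d)$, using the elementwise gradient when $v\in\X_n$.

\begin{lemma}\label{lem:mosco}
Under the assumptions of this section, the norms of $f_n$ on $(\X_n,\|\cdot\|_n)$ are bounded, and $|a_n(v,w)-(\iota v,\iota w)|\le o(1)\|v\|_n\|w\|_n$. Moreover:
\begin{itemize}
\item[(a)] If $v_n\in\X_n$ and $\|v_n\|_n$ is bounded, then along a subsequence $\iota v_n\rightharpoonup\iota v$ and $f_n(v_n)\to(f,v)$ for some $v\in\X$. If $\dv_nv_n=0$, then $v\in V$.
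\item[(b)] For every $v\in\X$ there are $v_n\in\X_n$ with $\iota v_n\to\iota v$. If $v\in V$, we may take $\dv_nv_n=0$.
\item[(c)] $\iota u_n\to\iota u$.
\end{itemize}
\end{lemma}
\begin{proof}
We use a conforming companion of the kind introduced in \cite{VZ}. Given $v\in\X_n$, average its values at the interior vertices and assign zero at the boundary vertices. Add facet bubbles to restore the facet means. Then correct the divergence on each element by (F1). The result $C_nv\in H_0^1(\Omega_n)^d$ satisfies
\begin{equation}\label{comp}
\dv C_nv=\dv_nv,\qquad\int_K\nabla(C_nv-v)=0,\qquad
\|\nabla C_nv\|+h_n^{-1}\|C_nv-v\|\lesssim\|\nabla_nv\| .
\end{equation}
The usual local proof of the bound needs no regularity of $\partial\Omega_n$. Indeed, the elements at an interior vertex are connected through facets, and each facet-connected group of elements at a boundary vertex has a boundary facet containing that vertex.

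For linear $v$ we have $|Q_K^1(|v|^2)-\|v\|_{L^2(K)}^2|\lesssim h_n^2\|\nabla v\|_{L^2(K)}^2$, and $\gamma_h\to1$ uniformly. This gives the statement about $a_n$. By uniform continuity of $f$, $|f_n(v)-(f,v)|\le o(1)\|v\|_{L^2(B)}$ for a fixed ball $B$. With \eqref{embed} and \eqref{comp}, this bounds $f_n$.

For (a), let $v$ be a weak limit of $C_nv_n$ in $\X$. By \eqref{comp}, $\iota v_n$ and $\iota C_nv_n$ have the same weak limit, and $f_n(v_n)\to(f,v)$. If $\dv_nv_n=0$, then $C_nv_n\in V$ by Theorem \ref{thm:volume}(a) applied to $\Omega_n$. Hence $v\in V$.

For (b), take CR interpolants of test fields, which preserve zero divergence, and use a diagonal argument.

For (c), note that $\|u_n\|_n$ is bounded. By (a), (b) and \eqref{scheme}, every weak limit of $\iota u_n$ equals $\iota u$. Since $\|u_n\|_n^2=f_n(u_n)\to(f,u)=\|u\|_a^2$, the convergence is strong.
\end{proof}

\subsection{The augmented Lagrangian Uzawa iteration}
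Let $\epsilon>0$ and $p^0=0$. For $k\ge1$, the iterate $u^k=u_n^{\epsilon,k}\in\X_n$ and the piecewise constant pressure $p^k$ are defined by
\begin{equation}\label{uzawa}
\begin{aligned}
a_n(u^k,v)+\epsilon^{-1}(\dv_nu^k,\dv_nv)&=f_n(v)+(p^{k-1},\dv_nv)\qquad\forall v\in\X_n,\\
p^k&=p^{k-1}-\epsilon^{-1}\dv_nu^k .
\end{aligned}
\end{equation}
The velocity systems are solved exactly. The case $k=1$ is the penalty scheme used in \cite{FK}.

\begin{theorem}\label{thm:uzawa}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be an open set satisfying \eqref{embed}, let $f\in C_c(\R^d)^d$, and let the meshes be as above. Then
\[
\lim_{k/\epsilon\to\infty}\ \sup_n\|u_n^{\epsilon,k}-u_n\|_n=\|\widehat u-u\|_a .
\]
The limit is zero for every such $f$ if and only if $V=\widehat V$.
\end{theorem}
\begin{proof}
Define $T_n$ and $w_n$ by $a_n(T_nw,v)=(\dv_nw,\dv_nv)$ and $a_n(w_n,v)=f_n(v)$ for all $v,w\in\X_n$. The operator $T_n$ is self-adjoint and nonnegative, and $u_n$ is the $a_n$-orthogonal projection of $w_n$ onto its kernel. From \eqref{uzawa},
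\begin{equation}\label{momentum}
a_n(u^k,v)=f_n(v)+(p^k,\dv_nv)\qquad\forall v\in\X_n .
\end{equation}
Subtracting consecutive equations gives $u^k=(1+T_n/\epsilon)^{-k}w_n$.

We begin with the upper bound. Let $E_n(\epsilon):=\|u_n^{\epsilon,1}-u_n\|_n$. By the spectral theorem, $E_n$ is nondecreasing and tends to zero as $\epsilon\to0$ for fixed $n$. Bernoulli's inequality gives $\|u_n^{\epsilon,k}-u_n\|_n\le E_n(\epsilon/k)$. Since $u_n$ is also the projection of $u_n^{\epsilon,1}$ onto the kernel of $T_n$,
\[
E_n(\epsilon)^2\le M_n(\epsilon)-\|u_n\|_n^2,\qquad
M_n(\epsilon):=\max_{v\in\X_n}\bigl(2f_n(v)-\|v\|_n^2-\epsilon^{-1}\|\dv_nv\|^2\bigr).
\]
Let $M(\epsilon)$ be the corresponding maximum over $\X$. Lemma \ref{lem:mosco}(a) and weak lower semicontinuity give $\limsup_nM_n(\epsilon)\le M(\epsilon)$. Any finite set of indices $n$ contributes nothing as $\epsilon\to0$. By monotonicity and Lemma \ref{lem:mosco}(c), for every $\epsilon_1>0$ we therefore have
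\[
\limsup_{\epsilon\to0}\ \sup_nE_n(\epsilon)^2\le\limsup_nE_n(\epsilon_1)^2\le M(\epsilon_1)-\|u\|_a^2 .
\]
As $\epsilon_1\to0$, the maximizers for $M(\epsilon_1)$ stay bounded and their weak limits lie in $\widehat V$. Hence $M(\epsilon_1)\to\|\widehat u\|_a^2$. Since $\|\widehat u\|_a^2-\|u\|_a^2=\|\widehat u-u\|_a^2$, the upper bound follows.

For the lower bound, fix $\epsilon$ and $k$, and let $z:=\widehat u-u\in\widehat V\ominus V$. Choose $z_n\in\X_n$ with $\iota z_n\to\iota z$, so that $\dv_nz_n\to0$. The pressures $p^k$ are bounded in $L^2$ uniformly in $n$, because $\|u^j\|_n\le\|w_n\|_n$ for all $j$. By \eqref{momentum} and Lemma \ref{lem:mosco},
\[
a_n(u_n^{\epsilon,k}-u_n,z_n)\to(f,z)-a(u,z)=\|z\|_a^2 .
\]
Thus $\liminf_n\|u_n^{\epsilon,k}-u_n\|_n\ge\|z\|_a$.

Finally, if $V=\widehat V$, then $u=\widehat u$. Otherwise take $0\ne z\in\widehat V\ominus V$ and a load with $(f,z)\ne0$. Then $a(\widehat u-u,z)=(f,z)\ne0$.
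\end{proof}

\begin{corollary}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be any bounded open set, and let $f$ and the meshes be as above. Then
\[
\sup_n\|u_n^{\epsilon,k}-u_n\|_n\to0\qquad\text{as }k/\epsilon\to\infty .
\]
Moreover, $\|\nabla_nu_n^{\epsilon,k}-\nabla u\|\to0$ whenever $n\to\infty$ and $k/\epsilon\to\infty$, with no relation between the two limits. Here $u$ is the only velocity in $H_0^1(\Omega)^d$ that solves \eqref{stokes} in distributions.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:volume}(a), Theorem \ref{thm:uzawa} and Lemma \ref{lem:mosco}(c).
\end{proof}

\begin{remark}[On the choice of $\epsilon$]
On a bounded open set, for a given load, mesh sequence and tolerance, a single Uzawa step with one value of $\epsilon$ serves all the meshes. On the unbounded domains of Remark \ref{rk:sharp} with $V\ne\widehat V$, there are loads for which no fixed pair $(\epsilon,k)$ reaches a small tolerance on all meshes.
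\end{remark}

\section{Conclusion}\label{sec:conc}
Iterating the static condensation formula of {\sf HDG-P0} gives a permeability for which Stokes and Darcy flows are comparable on every open set in two and three dimensions. This reduces Heywood's problem to a scalar density question. That question has a positive answer on every open set of finite measure, and more generally under a sharp volume growth condition. As a result, for a fixed load the augmented Lagrangian iteration for {\sf HDG-P0} converges uniformly in the mesh on every bounded open set. We have not obtained convergence rates. Dimensions $d\ge4$, Sobolev exponents other than two, and outflow boundary conditions are not covered by the proofs given here.

\section*{Appendix: Proof of Lemma \ref{lem:ops}}
In one dimension, let $S_k$ be the operator with kernel $S_k(s,s'):=t_k^{-1}\sum_x\psi_x(s)\psi_x(s')$. Let $A_kg:=\sum_e\bar g_e\phi_e$, where $\bar g_e$ is the mean of $g$ on the edge $e$. Summation by parts gives $(A_kg)'=S_kg'$.

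In $d$ dimensions, $\Pi_k^0=S_k\otimes\dots\otimes S_k$. Define $(\Pi_kg)_i$ by applying $A_k$ to $g_i$ in the $i$th variable and $S_k$ in the others. This proves (a).

Next, define the one-dimensional kernel
\[
\Theta_k(s,s'):=\int_{-\infty}^s(S_k-S_{k+1})(s'',s')\,ds'' .
\]
Both $S_k$ and $S_{k+1}$ are nonnegative and have integral one in each variable. Hence $|\Theta_k|\le1$, and $\Theta_k$ vanishes for $|s-s'|\ge2t_{k+1}$. The function $s\mapsto\int\Theta_k(s,s')\,ds'$ has zero derivative. It is odd, because $\Theta_k(-s,-s')=-\Theta_k(s,s')$, and so it vanishes. In the variable $s$, the kernel is a $C^1$ quadratic spline of level $k$. Put
\[
(Z_kq)_i:=\bigl(S_k^{\otimes(i-1)}\otimes\Theta_k\otimes S_{k+1}^{\otimes(d-i)}\bigr)q .
\]
This is a spline field of level $k$, and its divergence telescopes to $(\Pi_k^0-\Pi_{k+1}^0)q$.

The kernel of $Z_k$ is $O(t_k^{1-d})$ and is supported within distance $2t_{k+1}$ of the diagonal. In its second variable it has mean zero and Lipschitz constant $O(t_k^{-d})$. Integration by parts and the Poincar\'e inequality give, respectively,
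\[
\|Z_k\dv g\|\lesssim\|g\|,\qquad\|Z_kq\|\lesssim t_k^2\|\nabla q\| .
\]
Together with the supports of the kernels, the first bound proves (c).

Finally, split $q=\sum_{j\in\Z}q_j$ orthogonally, where $q_j$ has frequencies of modulus in $[2^j,2^{j+1})$. Writing $q_j=\dv\nabla\Delta^{-1}q_j$ and using both bounds, we get
\[
t_k^{-1}\|Z_kq_j\|\lesssim\min\{2^jt_k,\ (2^jt_k)^{-1}\}\,\|q_j\| .
\]
Schur's test gives $\sum_kt_k^{-2}\|Z_kq\|^2\lesssim\|q\|^2$, which completes the proof of (b).\qed

\end{document}
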